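# Symmetric statistics and nearest neighbor estimates based on quasi-Bernoulli observations, without a mixing rate

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations of a random vector $(X,Y)$, and let $F_n$ be the empirical d.f. of the $X_i$. The smoothed nearest neighbor estimate of $m(x_0)=E(Y|X=x_0)$ is

$$m_n(x_0)=(na_n)^{-1}\sum_{i=1}^nY_iK\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big).\tag{1.1}$$

Stute (1984) proved its asymptotic normality for independent observations. Yoshihara (1988) obtained the same limit for \*-mixing observations whose coefficients satisfy $\sum n^2\psi^{1/4}(n)<\infty$, and also treated $\phi$-mixing. Mehra, Ramakrishnaiah and Rao (1991) treated strong mixing. Results of this kind are usually proved one estimate at a time, under an assumed mixing rate.

The estimate (1.1), like most others, ignores the order of the observations. We therefore compare the *unordered sample* itself with an independent one. For every stationary sequence, we show that their total variation distance is at most an absolute constant times $\psi(1)$, whatever the sample size. For every quasi-Bernoulli sequence (condition (II) below, which holds if $\psi(1)<1$), we show that the two samples are mutually contiguous and find their likelihood ratio. Neither result assumes a mixing rate, a Markov property or any smoothness.

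The closest earlier work known to us is de Bernardini, Gallesco and Popov (2018). They consider Markov chains on compact metric spaces with polynomial covering numbers, whose transition densities are Hölder continuous and within $\varepsilon$ of $1$. For $\varepsilon\le1/2$ they bound the same distance by $\varepsilon$ times a factor depending on the space, the Hölder constants and $\varepsilon$. For $\varepsilon<1$ they bound it away from $1$. Han and Niles-Weed (2024) obtain contiguity for shuffled independent observations with different distributions. For general mixing sequences, the classical results assume a rate even to obtain convergence of $n^{-1}\mathrm{Var}\sum_{i\le n}f(Z_i)$; see Ibragimov (1975).

No rate has to be assumed here because stationarity and (II) force one, although not on the mixing coefficients (Theorem 3). To prove this we follow, from one scale to the next, the cut at which a stretch of observations is most dependent. The argument adapts the device of Dekking and Host (1991) for extremes of branching processes.

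**2. Main results.** Let $\{Z_i\}$ be a strictly stationary sequence in a standard Borel space $S$, with marginal law $\mu$. Write $\mathcal M_a^b=\sigma(Z_i:a\le i\le b)$ and

$$\psi(n)=\sup\Big\{\Big|\frac{P(AB)}{P(A)P(B)}-1\Big|:A\in\mathcal M_{-\infty}^0,\ B\in\mathcal M_n^\infty,\ P(A)P(B)>0\Big\}.\tag{2.1}$$

We distinguish two conditions.

(I) The sequence is *\*-mixing* if $\psi(n)\to0$.

(II) It is *quasi-Bernoulli* if, for some $C<\infty$,

$$C^{-1}P(A)P(B)\le P(AB)\le CP(A)P(B)\qquad(A\in\mathcal M_{-\infty}^0,\ B\in\mathcal M_1^\infty).\tag{2.2}$$

Condition (II) implies (I) by Bradley (1983), but $\psi(n)$ may decrease arbitrarily slowly (cf. Kesten and O'Brien (1976)). Neither fact is used below.

The unordered sample is $N_n=\sum_{i=1}^n\delta_{Z_i}$. A superscript $0$ denotes the same object computed from independent observations with law $\mu$. The total variation distance between the laws of two random elements is denoted by $d$.

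**Theorem 1.** *There is an absolute constant $c_0$ such that, for every strictly stationary sequence and every $n$,*

$$d(N_n,N_n^0)\le c_0\,\psi(1).\tag{2.3}$$

Bernstein's method replaces $k$ separated blocks by independent ones at a cost of $k$ times a mixing coefficient. For symmetric functions of the blocks, and the coefficient $\psi$, the factor $k$ can be removed.

**Corollary 1.** *For a strictly stationary sequence put $\zeta_j=(Z_{j(p+q)+1},\dots,Z_{j(p+q)+p})$, and let $\zeta_1^*,\zeta_2^*,\dots$ be independent copies of $\zeta_1$. For all $p,q,k$ and every symmetric measurable function $T$,*

$$d\big(T(\zeta_1,\dots,\zeta_k),\,T(\zeta_1^*,\dots,\zeta_k^*)\big)\le c_0\,\psi(q+1).$$

Under (II), $(Z_1,\dots,Z_n)$ has a density $p_n$ with respect to $\mu^n$, and $C^{1-n}\le p_n\le C^{n-1}$. Its average $L_n$ over all permutations of the arguments is the likelihood ratio of $N_n$ with respect to $N_n^0$.

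Let $H=\{f\in L^2(\mu):\int f\,d\mu=0\}$, and define the operator $\Sigma_n$ on $H$ by

$$\nu_n(f)=n^{-1/2}\sum_{i=1}^nf(Z_i),\qquad\langle\Sigma_nf,g\rangle=E\,\nu_n(f)\nu_n(g).$$

Let $\{W(f):f\in H\}$ be a centered Gaussian process with $EW(f)W(g)=\langle f,g\rangle$.

**Theorem 2.** *Suppose (II) holds.*

(i) *There is a positive invertible operator $\Sigma$ such that $\Sigma-I$ is Hilbert–Schmidt and $\|\Sigma_n-\Sigma\|_{HS}\to0$.*

(ii) *The laws of $N_n$ and $N_n^0$ are mutually contiguous. Let $\{e_j\}$ be an orthonormal basis of $H$ with $\Sigma e_j=s_je_j$, and put $\kappa=\sum_j(1-s_j^{-1})e_j\otimes e_j$. Under either law,*

$$\log L_n=\frac1n\sum_{1\le i<k\le n}\kappa(Z_i,Z_k)+\frac12\sum_j(1-s_j^{-1}-\log s_j)+o_P(1).\tag{2.4}$$

(iii) *Let $T_n$ be symmetric statistics with values in a Polish space. Suppose that, for all $f_1,\dots,f_k\in H$,*

$$(T_n^0,\nu_n^0(f_1),\dots,\nu_n^0(f_k))\xrightarrow{D}(T,W(f_1),\dots,W(f_k)).$$

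*Then $Eg(T_n)\to E\{g(T)\Lambda\}$ for every bounded continuous $g$, where*

$$\Lambda=\prod_js_j^{-1/2}\exp\{\tfrac12(1-s_j^{-1})W(e_j)^2\}.\tag{2.5}$$

*In particular, $T_n\xrightarrow{D}T$ if $T$ is independent of $W$.*

By (ii), every $o_P$ or $O_P$ statement about symmetric statistics of independent observations holds under (II) as well. For the estimate (1.1) more is true.

**Corollary 2.** *Let $Z_i=(X_i,Y_i)$ satisfy (II), and let $X_1$ have a continuous d.f. $F$. Let $K$ be a Borel function vanishing outside $(-1,1)$, and let $a_n\to0$. Then, for every $x_0$,*

$$d\big(m_n(x_0),m_n^0(x_0)\big)\to0.\tag{2.6}$$

*Suppose also that $EY_1^2<\infty$, that $K$ is a twice continuously differentiable probability density, and that $na_n^3\to\infty$. Then, for $F$-almost all $x_0$,*

$$(na_n)^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}\xrightarrow{D}N\Big(0,\ \mathrm{Var}(Y_1|X_1=x_0)\int K^2\Big),$$

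*where $\bar m_n(x_0)=a_n^{-1}E\,Y_1K\big((F(x_0)-F(X_1))/a_n\big)$.*

All of these results rest on the next theorem. With $I$ denoting conditional mutual information, put

$$\iota_k=I(Z_0;Z_k\,|\,Z_1,\dots,Z_{k-1}),\qquad r_n=\sum_{k>n}\iota_k.$$

Thus $r_n$ is the information about an observation that is lost by remembering only the preceding $n$.

**Theorem 3.** *If (II) holds, then*

$$\sum_{n=1}^\infty(r_n/n)^{1/2}\le c\log C,\tag{2.7}$$

*where $c$ depends only on an upper bound for $C$.*

The immediate consequence of (II) is only $\sum r_n<\infty$. That would allow $r_n\sim1/(n\log^2n)$, which (2.7) excludes.

**Remark.** Neither inequality in (2.2) can be omitted from Theorem 2.

(a) Let $Z_i=(\xi_i,\xi_{i+1})$, where the $\xi_i$ are independent fair bits. Then $\psi(1)=1$ and $\psi(2)=0$. The numbers of occurrences of $(0,1)$ and $(1,0)$ differ by at most one, so $d(N_n,N_n^0)\to1$. Hence the sufficient condition $\psi(1)<1$ is sharp.

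(b) Let $Z_{i+1}=Z_i$ with probability $\varepsilon\in(0,1)$, and otherwise let $Z_{i+1}$ be a fresh uniform variable on $[0,1]$. The left inequality holds, and the chain is geometrically $\phi$-mixing. But ties occur, so again $d(N_n,N_n^0)\to1$. This also shows that $\phi(1)$ cannot replace $\psi(1)$ in (2.3).

Finally, (2.3) has the right order. The symmetric two-state chain with correlation $\varepsilon>0$ has $\psi(1)=\varepsilon$ and $\Sigma=(1+\varepsilon)/(1-\varepsilon)$.

**3. Auxiliary results.** All densities on $S^n$ are taken with respect to $\mu^n$. We write $\|\cdot\|$ for the $L^1$ norm, $\|\cdot\|_2$ for the $L^2$ norm, and $1_n$ for the constant $1$ on $S^n$.

For $f$ on $S^l$ and $g$ on $S^m$, let $f*g$ be the symmetrization of $f\otimes g$. This product is commutative and associative, and $\|f*g\|\le\|f\|\|g\|$. A symmetric probability density is identified with the law of an unordered sample, and then $f*g$ describes the union of two independent samples.

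Let $D(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance. Recall that $D^2$ is jointly convex and does not increase under Markov kernels.

**Lemma 3.1.** *Let $f,g,G,G'$ be symmetric probability densities with $g\le Cf$ and $G\ge C^{-1}f*G'$. Then*

$$D(g*G,f*G)\le\theta D(g,f),\qquad\theta=(1-C^{-5/2}/8)^{1/2}.$$

*Proof.* Put $\Phi(x)=(\sqrt x-1)^2$, and let $\xi,\xi'$ be independent copies of $g/f$ under $f$. The density $g*f$ is the symmetrization of $(g\otimes f+f\otimes g)/2$. On $(0,C]$ we have $\Phi''\ge C^{-3/2}/2$ and $\Phi(x)\le(x-1)^2$. Hence

$$D^2(g*f,f*f)\le E\Phi\Big(\frac{\xi+\xi'}2\Big)\le E\Phi(\xi)-\frac{E(\xi-\xi')^2}{16C^{3/2}}\le\Big(1-\frac1{8C^{3/2}}\Big)D^2(g,f).$$

Now $G$ is a mixture in which $f*G'$ has weight $C^{-1}$, and the assertion follows by convexity. $\square$

The next computation is of the kind used for broken samples; see Bai and Hsing (2005).

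**Lemma 3.2.** *Let $(\xi_i,\xi_i')$, $i\le k$, be i.i.d. pairs with density $1+g$ with respect to the product of their marginal laws, where $\|g\|_2\le\varepsilon$. Permute the $\xi'_i$ uniformly at random. Then the joint density of the $2k$ variables, with respect to the product of their marginal laws, is within $3\varepsilon$ of $1$ in $L^1$.*

*Proof.* We may assume $\varepsilon\le2/3$. The density is

$$\frac1{k!}\sum_\pi\prod_{i=1}^k\{1+g(x_i,x'_{\pi(i)})\}=1+\sum_{j=1}^k\binom kj^{-1}\sum_{|A|=|B|=j}g_{A,B},$$

where $g_{A,B}$ is the average of $\prod_{i\in A}g(x_i,x'_{\pi(i)})$ over the bijections $\pi:A\to B$. Since $g$ has mean zero in each variable, the $g_{A,B}$ are orthogonal. Also $\|g_{A,B}\|_2\le\varepsilon^j$. The squared $L^2$ distance from $1$ is therefore at most $\sum_{j\ge1}\varepsilon^{2j}\le9\varepsilon^2$. $\square$

For bounded continuous $\varphi$ on $R^k$ and $f_1,\dots,f_k\in H$, write $\varphi(W)=\varphi(W(f_1),\dots,W(f_k))$. Define $\varphi(\nu_n)$ similarly, as a function on $S^n$.

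We say that $g_n\in L^1(\mu^n)$ *has the limit* $g$, and write $g_n\rightsquigarrow g$, if for every $\varepsilon>0$ there is such a $\varphi$ with

$$E|g-\varphi(W)|<\varepsilon,\qquad\limsup_n\|g_n-\varphi(\nu_n)\|<\varepsilon.\tag{3.1}$$

By the central limit theorem, $g_n\rightsquigarrow g$ and $g'_n\rightsquigarrow g'$ imply

$$\|g_n-g_n'\|\to E|g-g'|,\qquad\int g_n\varphi(\nu_n)\,d\mu^n\to E\,g\varphi(W).\tag{3.2}$$

Suppose that for every $\varepsilon>0$ a sequence is eventually within $\varepsilon$ of a sequence that has a limit. By (3.2) and the completeness of $L^1$, it then has a limit itself. We call this the *closure property*.

**Lemma 3.3.** *Let $f$ be a bounded symmetric probability density on $S^l$ with one-dimensional marginals $\mu$, and let $f\ge\alpha>0$. For $n=ql+k$, $0\le k<l$, put $f_n=1_k*f^{*q}$. Then $f_n$ has a limit.*

*Proof.* Suppose first that $f$ is constant on products of cells of a finite partition of $S$, each cell having positive measure. Then $f_n$ is the ratio of the probabilities of the vector of cell counts under $f_n$ and under $1_n$.

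The count vector of one block takes every possible value with positive probability. So the lattice local limit theorem applies to both numerator and denominator, after one cell is omitted. Their ratio converges, uniformly on compact sets of normalized counts, to a ratio of nondegenerate normal densities. The normalized counts are tight under both laws, and (3.1) follows.

In general, let $\tilde f$ be the conditional expectation of $f$ given such a product partition. Then $\tilde f\ge\alpha$, its one-dimensional marginals are $\mu$, and $\|f-\tilde f\|_2$ can be made arbitrarily small.

The Hoeffding components of $f-\tilde f$ of orders $0$ and $1$ vanish. Multiplication by $1_{bl}$ multiplies the squared norm of the component of order $j$ by $\binom lj/\binom{(b+1)l}j\le(b+1)^{-j}$. Therefore

$$\|(f-\tilde f)*1_{bl}\|\le\|f-\tilde f\|_2/(b+1).$$

Each of $f$ and $\tilde f$ is a mixture in which $1_l$ has weight $\alpha$. Hence $f^{*i}*\tilde f^{*(q-1-i)}$ is a mixture of densities $1_{bl}*G$, with $b$ binomial $(q-1,\alpha)$. Since $E(b+1)^{-1}\le(\alpha q)^{-1}$, telescoping gives

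$$\|f^{*q}-\tilde f^{*q}\|\le\|f-\tilde f\|_2/\alpha\qquad\text{for all }q.$$

The closure property completes the proof. $\square$

**4. Lemmas.** Throughout this section (II) is assumed, and $\lambda=\log C$. The letter $c$ denotes positive constants depending only on an upper bound for $C$, and $\asymp$ denotes inequality in both directions up to such constants.

We work on the sequence space. *Cutting at $u$* means making $(Z_i)_{i\le u}$ and $(Z_i)_{i>u}$ independent while keeping their laws. By (2.2), the cut law has a density $h_u$ with respect to $P$, and $C^{-1}\le h_u\le C$. For $-\infty\le a\le u\le b\le\infty$ put

$$h_u^{a,b}=E(h_u|\mathcal M_{a+1}^b),\qquad\ell_u^{a,b}=-\log h_u^{a,b}.$$

For finite $a,b$ write $p(a,b]=p_{b-a}(Z_{a+1},\dots,Z_b)$, with $p_0=1$. Then

$$\ell_u^{a,b}=\log\frac{p(a,b]}{p(a,u]\,p(u,b]}.\tag{4.1}$$

The chain rule for information gives $E\log p(a,b]=\sum_{a<s<t\le b}\iota_{t-s}$. Hence $E\ell_u^{a,b}=\sum_{a<s\le u<t\le b}\iota_{t-s}$, and this extends to infinite windows by martingale convergence.

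Let $a'\le a\le u\le b\le b'$. Expand $-\log h_u^{a',b'}$ to second order about $h_u^{a,b}$. The linear term has mean zero, so

$$\|\ell_u^{a',b'}-\ell_u^{a,b}\|_2^2\asymp\|h_u^{a',b'}-h_u^{a,b}\|_2^2\asymp\sum\iota_{t-s},\tag{4.2}$$

where the sum is over the pairs $s\le u<t$ contained in $(a',b']$ but not in $(a,b]$. In particular,

$$\sum_{k\ge1}k\iota_k\le c\|h_0-1\|_2^2\le c\lambda^2.\tag{4.3}$$

The first lemma says that enlarging a window changes $\ell_u$ by nearly the same amount for all central cuts $u$.

**Lemma 4.1.** *Let $a\le-2n$ and $b\ge2n$ be finite, and put $J=\ell_{-2n}^{a,b}-\ell_{-2n}^{a,2n}$. Then*

$$\|J\|_2^2\asymp\sum_{a<s\le-2n}\ \sum_{2n<t\le b}\iota_{t-s},\tag{4.4}$$

$$\Big\|\max_{|u|\le n}\big|\ell_u^{a,b}-\ell_u^{-2n,2n}-J\big|\Big\|_2\le c(nr_n)^{1/2}.\tag{4.5}$$

*Proof.* Relation (4.4) is a case of (4.2). By (4.1),

$$\ell_u^{a,b}-\ell_u^{-2n,2n}-J=(\ell_{-2n}^{a,2n}-\ell_{-2n}^{a,u})+(\ell_{2n}^{-2n,b}-\ell_{2n}^{u,b}).$$

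The sequence $h_{-2n}^{a,u}$, $-n\le u\le2n$, is a martingale with values in $[C^{-1},C]$. Doob's inequality and (4.2) give

$$E\max_{|u|\le n}|\ell_{-2n}^{a,2n}-\ell_{-2n}^{a,u}|^2\le c\sum_{s\le-2n}\ \sum_{-n<t\le2n}\iota_{t-s}\le3cnr_n.$$

The second difference is treated in the same way with time reversed. $\square$

For $j\ge0$ put $n_j=4^j$, $t_j=(n_jr_{n_j})^{1/2}$ and

$$U_j^\pm=\max_{|u|\le n_j}\exp(\pm\ell_u^{-2n_j,2n_j}),\qquad\alpha_j^\pm=EU_j^\pm,\qquad v_j^\pm=\|U_j^\pm-\alpha_j^\pm\|_2.$$

Both $x$ and $1/x$ are convex, so Jensen's inequality gives

$$1\le\alpha_0^\pm\le\alpha_1^\pm\le\dots\le C.\tag{4.6}$$

Also $v_j^\pm\le c\lambda$, and $t_j\le c\lambda$ by (4.3).

**Lemma 4.2.** *For every $p\ge0$,*

$$\sum_{j\le p}v_j^\pm\le c\lambda+c\sum_{j\le p}t_j.\tag{4.7}$$

*Proof.* Fix the sign and omit it. Put $w_j=\alpha_{j+1}-\alpha_j+t_j$. Let $U'$ and $U''$ be the translates of $U_j$ defined on the windows $(-4n_j,0]$ and $(0,4n_j]$.

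The cuts that enter $U'$ and $U''$ all enter $U_{j+1}$. Apply Lemma 4.1, suitably translated, to enlarge either window to $(-8n_j,8n_j]$. In both cases (4.4) gives $\|J\|_2\le ct_j$. Hence

$$\max(U',U'')\le U_{j+1}+V,\qquad V\ge0,\quad\|V\|_2\le ct_j.\tag{4.8}$$

Taking expectations, we obtain

$$\tfrac12E|U'-U''|=E\max(U',U'')-\alpha_j\le cw_j.$$

The two windows are disjoint. By (2.2), the joint law of $U'$ and $U''$ therefore lies between $C^{-1}$ and $C$ times the product law. Put $x=U'-\alpha_j$ and $y=U''-\alpha_j$. The lower bound and Jensen's inequality give $E|x|\le CE|x-y|\le cw_j$. The upper bound then gives

$$E|xy|\le C(E|x|)^2\le cw_j^2.\tag{4.9}$$

For real $x,y$,

$$\{\max(x,y)\}_-^2\le|xy|,\qquad\{\max(x,y)\}_+^2\ge x_+^2+y_+^2-|xy|.$$

The first inequality, with (4.8) and (4.9), yields

$$\|(U_{j+1}-\alpha_{j+1})_-\|_2\le cw_j.\tag{4.10}$$

Put $b_j=\|(U_j-\alpha_j)_+\|_2$. The second inequality yields $\sqrt2\,b_j\le b_{j+1}+cw_j$. Since the $b_j$ are bounded, iteration gives

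$$b_j\le c\sum_{i\ge j}2^{(j-i)/2}w_i.\tag{4.11}$$

Sum (4.10) and (4.11) over $j$. Since $w_i\le c\lambda$ and $\sum_i(\alpha_{i+1}-\alpha_i)\le C-1\le c\lambda$, we obtain (4.7). $\square$

**Lemma 4.3.** $\sum_{j\ge0}t_j\le c\lambda$.

*Proof.* Put $\sigma_i^2=\sum_{n_i<k\le n_{i+1}}k\iota_k$ and $S_p=\sum_{i\le p}\sigma_i$. By (4.3), $\sigma_i\le c\lambda$. Also $t_j\le\sum_{i\ge j}2^{j-i}\sigma_i$, so that

$$\sum_{j\le p}t_j\le2S_p+c\lambda.\tag{4.12}$$

Fix an integer $M\ge4$. The constants $c$ in (4.13)–(4.15) do not depend on $M$. Let $J_j$ be the variable $J$ of Lemma 4.1 for $n=n_j$ and $-a=b=2n_{j+M}$, and let $V_j$ be the corresponding maximum in (4.5).

Evaluating at a cut where the maximum $U_j^\pm$ is attained, we find

$$\pm J_j\le\log U_{j+M}^\pm-\log U_j^\pm+V_j.$$

The two signs together bound $|J_j|$. Hence

$$\|J_j\|_2\le ct_j+c\sum_\pm\big(\alpha_{j+M}^\pm-\alpha_j^\pm+v_j^\pm+v_{j+M}^\pm\big).\tag{4.13}$$

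On the other hand, each lag $k$ with $8n_j\le k\le n_{j+M}$ occurs $k-4n_j\ge k/2$ times in (4.4). By the Cauchy–Schwarz inequality,

$$\sum_{i=j+2}^{j+M-1}\sigma_i\le M^{1/2}\Big(\sum_{i=j+2}^{j+M-1}\sigma_i^2\Big)^{1/2}\le cM^{1/2}\|J_j\|_2.\tag{4.14}$$

Sum over $0\le j\le p$. On the left, each $\sigma_i$ with $M\le i\le p$ appears $M-2$ times. On the right use (4.13), and then (4.6), (4.7) and (4.12). The result is

$$(M-2)(S_p-cM\lambda)\le cM^{1/2}(S_p+M\lambda).\tag{4.15}$$

Choose $M$ so large that $M-2\ge2cM^{1/2}$. Then $S_p\le c\lambda$ for all $p$, and (4.12) completes the proof. $\square$

Next we show that cutting at a random place changes the law only slightly. For $j\ge2$ and $2^j\le m<2^{j+1}$, let $\bar h_m$ be the average of $h_u^{-\infty,m}$ over the integers $u\in I_j=[2^{j-2},2^{j-1})$. Put

$$\tau_j=\max_{2^j\le m<2^{j+1}}\|\bar h_m-1\|_2.$$

**Lemma 4.4.** $\sum_{j\ge2}\tau_j\le c\lambda$.

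*Proof.* For $u\in I_j$, enlarge the window successively from the empty set to $(u-2^i,u+2^i]$, $i=0,\dots,j-1$, and finally to $(-\infty,m]$. This gives a decomposition into martingale differences,

$$h_u^{-\infty,m}-1=\sum_{i=0}^j\Delta_i(u).$$

For $i\ge1$, a pair $s\le u<t$ added at step $i$ satisfies $t-s>2^{i-1}$ and $t\le u+2^{i+1}$. By (4.2), $\|\Delta_i(u)\|_2\le c\beta_i$, where

$$\beta_0=\lambda,\qquad\beta_i=(2^{i-1}r_{2^{i-1}})^{1/2}\quad(i\ge1).$$

Since $r_n$ is nonincreasing, Lemma 4.3 gives $\sum\beta_i\le c\lambda$.

By (2.2), the joint law of past and future is a mixture of the product law, with weight $C^{-1}$, and another law with the same marginals. So a function of the past and a function of the future have correlation at most $1-C^{-1}$.

Consider $2^k$ translates of a centered variable, defined on consecutive disjoint windows. Repeated halving shows that averaging them multiplies the $L^2$ norm by at most $(1-(2C)^{-1})^{k/2}\le\theta^k$.

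For $i\le j-3$, apply this to the $\Delta_i(u)$ in each residue class of $I_j$ modulo $2^{i+1}$. For the remaining $i$ use the triangle inequality. We obtain $\tau_j\le c\sum_{i\le j}\theta^{j-i}\beta_i$, and the lemma follows. $\square$

Let $L_m^\omega$ be the conditional density of $N_m$ given the past $\omega=(Z_i)_{i\le0}$, so that $L_m^\omega\le CL_m$. Put

$$\eta(m)=\{E\,D^2(L_m^\omega,L_m)\}^{1/2},\qquad\eta_j=\max_{2^j\le m<2^{j+1}}\eta(m).$$

**Lemma 4.5.** $\sum_{j\ge0}\eta_j\le c\lambda$.

*Proof.* By (2.2), $\eta_j\le c\lambda$ for every $j$. Let $j\ge2$ and $2^j\le m<2^{j+1}$. Under the law $\bar h_m\,dP$ the past has its original distribution. The conditional and unconditional densities of $N_m$ are

$$R^\omega=\frac1{|I_j|}\sum_{u\in I_j}L_u^\omega*L_{m-u},\qquad R=\frac1{|I_j|}\sum_{u\in I_j}L_u*L_{m-u}.$$

Both $E\,D^2(L_m^\omega,R^\omega)$ and $D^2(L_m,R)$ are at most $E(\bar h_m^{1/2}-1)^2\le\tau_j^2$.

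For $u\in I_j$ we have $m>2u$, and (2.2) gives $L_{m-u}\ge C^{-1}L_u*L_{m-2u}$. Convexity and Lemma 3.1 therefore give $E\,D^2(R^\omega,R)\le\theta^2\eta_{j-2}^2$. By the triangle inequality,

$$\eta_j\le\theta\eta_{j-2}+2\tau_j.$$

Since $\theta<1$, the assertion follows from Lemma 4.4. $\square$

**Lemma 4.6.** *There are numbers $\delta(l)\le c\lambda$, with $\delta(l)\to0$, such that*

$$\|L_{ql}-L_l^{*q}\|\le\delta(l)\qquad(q,l\ge1).\tag{4.16}$$

*Moreover, $\|L_{m+1}-1_1*L_m\|\to0$ as $m\to\infty$.*

*Proof.* Consider the unordered samples from two adjacent windows, of lengths $m'$ and $m$ in that order. Let $1+g$ be their joint density with respect to the product of their laws. The first sample is a function of the past of the second, so

$$\|g\|_2^2\le E\int(L_m^\omega/L_m-1)^2L_m\,d\mu^m\le c\,\eta(m)^2.$$

The union of $k$ independent such pairs does not change when the second members are permuted. Lemma 3.2 therefore gives

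$$\|L_{m'+m}^{*k}-(L_{m'}*L_m)^{*k}\|\le c\,\eta(m)\qquad\text{for all }k,m'.\tag{4.17}$$

The case $k=m'=1$ proves the last assertion.

Now regard a window of length $ql$ as $q$ units of length $l$. At each stage, split every piece having $q'\ge2$ units into independent pieces of $\lfloor q'/2\rfloor$ and $\lceil q'/2\rceil$ units.

After $i$ stages every piece has $\lfloor q2^{-i}\rfloor$ or $\lceil q2^{-i}\rceil$ units. So the next stage needs at most two applications of (4.17). In each of them $m\ge l$, and $m$ lies between $1/3$ and $4/3$ times $ql2^{-i}$. Each range $2^j\le m<2^{j+1}$ is thus used a bounded number of times. Hence (4.16) holds with

$$\delta(l)=c\sum_{j:\,2^{j+1}>l}\eta_j,$$

and Lemma 4.5 completes the proof. $\square$

**5. Proofs.**

**Proof of Theorem 3.** The terms of (2.7) with $n_j\le n<n_{j+1}$ add up to at most $3t_j$. Apply Lemma 4.3. $\square$

**Proof of Theorem 1.** If $\psi(1)\le1/2$, then (II) holds with $C=(1-\psi(1))^{-1}\le2$ and $\lambda\le2\psi(1)$. The constants of Section 4 are then absolute. Since $L_1=1_1$, (4.16) with $l=1$ gives

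$$d(N_n,N_n^0)=\tfrac12\|L_n-1_n\|\le c\,\psi(1).$$

If $\psi(1)>1/2$, then (2.3) holds with any $c_0\ge2$. $\square$

**Proof of Corollary 1.** The sequence $\{\zeta_j\}$ is strictly stationary, and its first coefficient (2.1) is at most $\psi(q+1)$. Apply Theorem 1. $\square$

**Proof of Theorem 2.** Fix $l$ and write $n=ql+k$ with $0\le k<l$. By Lemma 3.3, $1_k*L_l^{*q}$ has a limit $\Lambda_l$. By Lemma 4.6,

$$\limsup_n\|L_n-1_k*L_l^{*q}\|\le\delta(l).$$

The closure property and (3.2) give a probability density $\Lambda$ such that

$$L_n\rightsquigarrow\Lambda,\qquad E|\Lambda-\Lambda_l|\le\delta(l).\tag{5.1}$$

Let $\gamma$ be the law of $W$. By (3.2) and the central limit theorem for independent blocks, $\Lambda_l\,d\gamma$ is the centered Gaussian law with covariance $\Sigma_l$. Its total variation limit $\Lambda\,d\gamma$ is therefore centered Gaussian, and it is absolutely continuous with respect to $\gamma$.

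By the Feldman–Hájek theorem (see Bogachev (1998)), such a law is equivalent to $\gamma$. Its covariance is an invertible operator $\Sigma$ with $\Sigma-I$ Hilbert–Schmidt, and its density is (2.5). The same theorem applies to each $\Lambda_l\,d\gamma$.

The Hellinger affinity of these two Gaussian laws is

$$E(\Lambda\Lambda_l)^{1/2}=\prod_s\Big(\frac{2\sqrt s}{1+s}\Big)^{1/2},$$

where $s$ runs over the eigenvalues of $\Sigma^{-1/2}\Sigma_l\Sigma^{-1/2}$. By (5.1) it tends to $1$ as $l\to\infty$. Hence $\sum_s(s-1)^2\to0$, which proves (i).

By (5.1) and (3.1), under $\mu^n$,

$$(L_n,\nu_n(e_1),\dots,\nu_n(e_p))\xrightarrow{D}(\Lambda,W(e_1),\dots,W(e_p)).\tag{5.2}$$

Since $\Lambda>0$ and $E\Lambda=1$, Le Cam's first lemma gives mutual contiguity.

Under $\mu^n$, the first term on the right of (2.4) equals

$$\frac12\sum_{j\le p}(1-s_j^{-1})\{\nu_n(e_j)^2-1\}+o_P(1)$$

plus a centered remainder with variance at most $\sum_{j>p}(1-s_j^{-1})^2$. Compare this with the logarithm of (2.5), using (5.2), and let $p\to\infty$. We obtain (2.4) under $\mu^n$, and by contiguity under the dependent law as well. This proves (ii).

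Finally, symmetry of $T_n$ gives $Eg(T_n)=\int g(T_n)L_n\,d\mu^n$. Replace $L_n$ by $\varphi(\nu_n)$ as in (3.1), use the assumed joint convergence, and let $\varepsilon\to0$. This proves (iii). $\square$

**Proof of Corollary 2.** Put

$$B_n=\{(x,y):|F(x)-F(x_0)|\le a_n+n^{-1/4}\},$$

so that $\mu(B_n)\to0$. Let $\mathcal G_n$ be the $\sigma$-algebra generated by the restriction of the unordered sample to $B_n$.

For independent observations $\sup|F_n-F|=O_P(n^{-1/2})$, and by contiguity the same holds under (II). So, with probability tending to one under both laws, only observations in $B_n$ contribute to (1.1). For these, $F_n(x_0)-F_n(X_i)$ is determined by the observations in $B_n$. Thus $m_n(x_0)$ coincides with a $\mathcal G_n$-measurable statistic with probability tending to one. It remains to show that, under $\mu^n$,

$$\|E(L_n|\mathcal G_n)-1\|\to0.\tag{5.3}$$

Replace every observation in $B_n$ by an independent draw from $\mu(\cdot|B_n^c)$. The new sample $\tilde Z_1,\dots,\tilde Z_n$ is i.i.d. with law $\mu(\cdot|B_n^c)$ and is independent of $\mathcal G_n$. Let $\tilde\nu_n$ be its empirical process, centered at its own mean. For $f\in H$,

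$$E\{\nu_n(f)-\tilde\nu_n(f)\}^2\le2\int_{B_n}f^2d\mu+2\frac{\mu(B_n)}{\mu(B_n^c)}\int f^2d\mu\to0.$$

Hence $\varphi(\nu_n)-\varphi(\tilde\nu_n)\to0$ in $L^1$, and so $E\{\varphi(\nu_n)|\mathcal G_n\}\to E\varphi(W)$ in $L^1$. Together with (5.1) and $E\Lambda=1$, this gives (5.3), and hence (2.6).

The last assertion is the theorem of Stute (1984) for independent observations, combined with (2.6). $\square$

**References**

[1] Bai, Z. and Hsing, T.: *The broken sample problem*, Probab. Theory Related Fields 131 (2005), 528–552.

[2] de Bernardini, D. F., Gallesco, C. and Popov, S.: *On uniform closeness of local times of Markov chains and i.i.d. sequences*, Stochastic Process. Appl. 128 (2018); arXiv:1610.02532.

[3] Bogachev, V. I.: *Gaussian measures*, Providence, Amer. Math. Soc., 1998.

[4] Bradley, R. C.: *On the ψ-mixing condition for stationary random sequences*, Trans. Amer. Math. Soc. 276 (1983), 55–66.

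[5] Dekking, F. M. and Host, B.: *Limit distributions for minimal displacement of branching random walks*, Probab. Theory Related Fields 90 (1991), 403–426.

[6] Han, Y. and Niles-Weed, J.: *Approximate independence of permutation mixtures*, arXiv:2408.09341, 2024.

[7] Ibragimov, I. A.: *A note on the central limit theorem for dependent random variables*, Theory Probab. Appl. 20 (1975), 135–141.

[8] Kesten, H. and O'Brien, G. L.: *Examples of mixing sequences*, Duke Math. J. 43 (1976), 405–415.

[9] Mehra, K. L., Ramakrishnaiah, Y. S. and Rao, M. S.: *Asymptotic normality of rank nearest neighbor regression function estimators under strong mixing*, Yokohama Math. J. 39 (1991), 49–60.

[10] Stute, W.: *Asymptotic normality of nearest neighbor regression function estimates*, Ann. Statist. 12 (1984), 917–926.

[11] Yoshihara, K.: *Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations*, Yokohama Math. J. 36 (1988).
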